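# Minimax Epistemic Bias: How Many Stance Directions Can a Retriever Defend?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker can shift the stance of a retrieval-augmented generation (RAG) system by publishing truthful but one-sided passages. Wu and Saxena measure this *epistemic bias* along a polarization axis in embedding space and filter passages along an axis that the defender estimates. We ask how much bias remains, under the best possible retriever, when the attacker chooses the axis among $d$ stance dimensions.

Suppose the retriever returns $k$ passages from a pool that contains $N$ benign ones. We give a convex-projection defense, HullDef, and a matching attack. For $k=1$ and every rotation-invariant benign distribution with a fourth moment, they determine the minimax bias exactly, for all $N$ and $d\ge2$. For Gaussian corpora with $d/N\to\gamma$ and $k=o(N)$, the minimax bias tends to
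$$\beta(\gamma)=\max_{c\ge0}\;c\,\bigl(1-\mathbb E(Z+c)_+^2/\gamma\bigr)_+^{1/2},\qquad Z\sim\mathcal N(0,1),$$
which vanishes exactly when $\gamma\le1/2$. We also bound the value of corpus access. For any benign distribution, $N$ passages inserted blindly do at least as much harm, up to an exponentially small error, as an informed and unlimited attacker can do to a corpus about four times larger. For Gaussian corpora with $k$ proportional to $N$, the two attackers have the same sharp threshold, however small a fraction of the pool the blind attacker supplies.

## I. Introduction

A RAG system answers an open-ended question from a few retrieved passages, so whoever influences their mix of viewpoints can influence the answer [1], [2]. Wu and Saxena [1] make this measurable. The *polarization score* (PS) of a passage is the projection of its embedding on an axis, and epistemic bias is the shift in mean PS caused by inserted passages. Their attack, EBI, inserts passages with extreme scores. Their defense, BiasDef, discards the most relevant candidates when their scores are distributed differently from the rest.

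**Unaddressed aspects of existing defenses.** In [1], the attacker computes an axis from its own passages and encoder, and the defender computes another from the retrieved candidates. Nothing forces the two to agree. That paper gives two arguments for why the defender keeps the advantage. First, secondary directions of variation are unlikely to provide an independent attack axis. Second, a stronger attack is easier to detect, and escaping this dilemma would require corpus access. We turn these arguments into questions. *How many stance directions can a retriever protect at once, how much bias is unavoidable beyond that number, and what is corpus access worth?*

**Our approach.** A retriever can only select passages, so the mean stance of its output lies in a polytope spanned by the candidates. Insertions enlarge this polytope and never shrink it. If the benign polytope contains a fixed reference point, the retriever can hit that point whatever is inserted. It is classical that this containment fails in high dimension [3]. That failure rules out only one defense, and others might stay unbiased by filtering, randomizing, or aiming elsewhere. Our main work is to show that none does.

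**Contributions.** Our results are as follows.

- We give a *cloning attack* that applies to every retriever and a defense, HullDef, that matches it (Theorems 1 and 3). The defense needs no honest majority and no bound on the attacker's budget.
- We give a distribution-free lower bound for attackers who never see the corpus (Theorem 2). It shows that corpus access and an unlimited budget are together worth at most a factor of about four in corpus size (Corollary 1).
- For Gaussian corpora, we compute the limiting minimax bias and show that blind and informed attackers share a threshold (Theorem 4). With the ratio $k/N=1/4$ suggested by the pipeline of [1], about $0.48N$ directions can be protected.

## II. Background and Related Work

### A. Defenses for RAG

RobustRAG [4], PRA-RAG [5] and RAGSentinel [6] give certificates when benign passages form a majority. Yang et al. [7] impose a fixed quota of supporting, opposing and neutral passages and evaluate it empirically. Their method is the closest in spirit to HullDef, for a single known axis. Pathak and Sharma [8] show a limit for defenses applied at ingestion time. We know of no earlier result that determines the optimal bias over all retrieval rules.

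### B. Robust Estimation

Acharya et al. [9] select subsets whose mean matches a geometric median. Iverson et al. [10] bound how far an accurate estimator of an unknown mean must move under corruption. Our lower bounds have a different source. They hold even when the defender knows the benign distribution, so that an unconstrained estimator could ignore the data.

Oblivious and adaptive adversaries have been separated for several tasks [11], [12]. They are also known to be equivalent after subsampling, at a polynomial cost in sample size [13]. For retrieval bias we obtain a comparison with a constant factor.

### C. Ideas Taken from Earlier Work

Projecting a target on a convex hull is the idea behind synthetic controls [14], and our polytope is a zonoid region [15]. Hiding the true data among statistically identical copies is standard in list-decodable learning [16]. The overlap calculation for subsample averages is Hoeffding's [17].

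The containment threshold $1/2$ is due to Wendel [3]. Its analogue for bounded weights was computed by the replica method in [18]. The function $\mathbb E(Z+c)_+^2$ comes from Gardner's perceptron capacity [19]. Lemma 2 below is a Gaussian comparison calculation of the kind in [20], [21], included for completeness. Our contribution is the minimax theory built on these tools.

## III. Threat Model and Attack Goals

### A. Quantifying Stance Along an Unknown Axis

Fix a query. Each passage has a *stance vector* $x\in\mathbb R^d$, which may be its whole embedding or a projection of it. Its PS along a unit axis $u$ is $\langle u,x\rangle$.

The benign passages that pass the relevance cutoff form a multiset $D$ of $N$ independent draws from a law $\nu$ with mean $\mu$ and finite covariance $\Sigma$. The attacker inserts a finite multiset $A$ of passages that also pass the cutoff. The retriever sees the pool $P=D\uplus A$ without labels.

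A *retriever* is any measurable, possibly randomized, rule that selects $k\le N$ members of the pool. It may depend on $\nu$, $N$ and the attacker's budget. Let $v(P)$ be the mean stance vector of the selection, averaged over the retriever's coins. Then $v(P)$ lies in
$$K(P)=\Bigl\{\sum_{x\in P}w_x\,x:\ 0\le w_x\le 1/k,\ \sum_{x\in P} w_x=1\Bigr\}.$$
Every point of $K(P)$ is attainable, by sampling $k$ passages with inclusion probabilities $kw_x$. Note that $K(D)\subseteq K(P)$. We write
$$m_k(\theta,D)=\min_{z\in K(D)}\langle\theta,z\rangle$$
for the mean of the $k$ smallest scores in $D$ along $\theta$.

### B. Threat Model

**Objective of adversary.** The attacker maximizes the expectation of the retrieval bias of [1],
$$B=\langle u,\ v(D\uplus A)-v(D)\rangle .$$

**Capability of adversary.** The axis $u$ may be random, but it is independent of $D$ and hidden from the retriever. An *informed* attacker chooses $A$ after seeing $D$. A *blind* attacker chooses $(u,A)$ independently of $D$. Both know $\nu$ and may insert any vectors of finite expected total norm.

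**Definition 1 (Minimax bias).** For attackers who insert at most $n$ passages, let
$$V_{\rm inf}(N,n)=\inf_{\text{retriever}}\ \sup_{\text{informed attack}}\mathbb EB .$$
Define $V_{\rm bl}(N,n)$ in the same way for blind attacks. We allow $n=\infty$. Clearly $V_{\rm bl}\le V_{\rm inf}$.

**Definition 2 (Gap and leverage).** Let
$$\Delta_N^2=\inf_{t\in\mathbb R^d}\mathbb E\,\mathrm{dist}(t,K(D))^2,\qquad G_k=\mathbb E\max_{\|\theta\|\le1}\langle\theta,e_1\rangle_+\,m_k(\theta,D)_+ .$$

The sample mean lies in $K(D)$, so $\Delta_N^2\le\operatorname{tr}\Sigma/N$. If $\nu$ is symmetric about $\mu$, convexity shows that the infimum is attained at $t=\mu$.

**Remark 1 (Other information).** A retriever may also read similarity scores or text. Suppose the attacker can attach such data to each inserted vector according to the benign conditional law. The data then act as extra coins of the retriever, and our lower bounds are unchanged. In this sense they cover BiasDef and every reranker that returns $k$ passages.

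## IV. Attacks on Every Retriever

### A. Workflow of the Cloning Attack

Let $\nu$ be invariant under all orthogonal maps, which we call *rotation-invariant*. The informed attacker fixes $J\ge2$ and proceeds as follows.

1. Draw $u$ uniformly from the unit sphere.
2. Find the *decoy axis* $\theta$ that maximizes $\langle\theta,u\rangle_+\,m_1(\theta,D)_+$ over the unit ball. Put $\theta=0$ if the maximum is zero.
3. Record $S=(\theta,q,c)$, where $q=\langle\theta,u\rangle$ and $c=m_1(\theta,D)$.
4. Draw $J-1$ independent pairs $(u_j,D_j)$ from the conditional law of $(u,D)$ given $S$. Insert $A=D_2\uplus\dots\uplus D_J$.

As in EBI, every inserted passage passes a PS check, here $\langle\theta,x\rangle\ge c$. The difference is that every benign passage passes it too.

**Theorem 1 (Cloning attack).** *Let $\nu$ be rotation-invariant, with $d\ge2$ and $\mathbb E\|x\|^4<\infty$. Against every retriever, the cloning attack supplies an expected fraction $1-1/J$ of the context and achieves*
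$$\mathbb EB\ \ge\ \Bigl(1-\frac1J\Bigr)G_1-2R_J\sqrt{\frac{\log(2JN)}{J(d-1)}},$$
*where $R_J^2=\mathbb E\max_{x\in P}\|x\|^2\le(JN\,\mathbb E\|x\|^4)^{1/2}$. In particular, $V_{\rm inf}(N,\infty)\ge G_1$.*

All proofs are in the Appendix.

### B. Attacking Without Corpus Access

Suppose that a retriever's expected output barely depends on any $n$ of its $M=N+n$ inputs. Run it on all $M$-subsets of a larger benign sample, of size about $M^2/n$, and average the outputs. Two such subsets share about $n$ points, so the average is nearly constant. But the average lies in the polytope of the larger sample, which is impossible if that polytope has a large gap.

**Theorem 2 (Blind attack).** *Let $\nu$ have finite covariance. Let $n\ge1$, $M=N+n$, $\delta\in(0,1]$ and $L=\lceil(1+\delta)M^2/n\rceil$. Put*
$$b_*^2=\Bigl(\Delta_L^2-\frac{4M}{k}\,e^{-\delta^2n/6}\operatorname{tr}\Sigma\Bigr)_+ .$$

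*(a) If $A$ consists of $n$ independent draws from $\nu$, then every retriever satisfies*
$$\mathbb E_A\max_{\|u\|=1}\,(\mathbb E_DB)^2\ge b_*^2 .$$

*(b) A single blind attack with at most $n$ passages achieves $\mathbb EB\ge b_*$ against every retriever. If $\nu$ is rotation-invariant, its axis can be taken uniform on the sphere.*

In part (a), the poisoned pool is an exact i.i.d. sample from $\nu$. No test can distinguish it from a benign pool of the same size.

## V. HullDef: An Optimal Defense

### A. Algorithmic Design

HullDef uses a reference vector $t$ that is fixed before the pool is seen. One choice is the mean of anchor passages generated by the defender.

> **Algorithm 1: HullDef**
>
> **Data:** pool $P$, reference $t$, context size $k$.
>
> 1. Compute the point $z$ of $K(P)$ nearest to $t$.
> 2. Among the feasible weights $w$ that represent $z$, take one of largest total relevance.
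> 3. Return $k$ passages sampled with inclusion probabilities $kw_x$.

Step 1 is a convex quadratic program and Step 2 is a linear program. The algorithm makes no attempt to identify inserted passages.

### B. Theoretical Performance Guarantee

**Theorem 3 (Optimality of HullDef).**

*(a) For all $t,D,A,u$, HullDef satisfies $|B|\le\mathrm{dist}(t,K(D))$. Hence $V_{\rm inf}(N,\infty)\le\Delta_N$. If $\nu$ is symmetric about $\mu$, then $V_{\rm inf}(N,\infty)\le\Delta_N/2$.*

*(b) Under the assumptions of Theorem 1, HullDef with $t=0$ has $\mathbb EB\le G_k$ against every attack. Therefore*
$$G_1\le V_{\rm inf}(N,\infty)\le G_k .$$
*For $k=1$, HullDef is exactly minimax for every $N$ and $d\ge 2$.*

Taking $n=N$ in Theorem 2 and applying Theorem 3(a) at sizes $N$ and $L$ gives the following.

**Corollary 1 (The value of corpus access).** *Let $\nu$ have finite covariance, and let $\delta\in(0,1]$ and $L=\lceil4(1+\delta)N\rceil$. With $\mathrm{err}=8(N/k)e^{-\delta^2N/6}\operatorname{tr}\Sigma$,*
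$$V_{\rm inf}(L,\infty)^2-\mathrm{err}\ \le\ \Delta_L^2-\mathrm{err}\ \le\ V_{\rm bl}(N,N)^2\ \le\ V_{\rm inf}(N,\infty)^2\ \le\ \Delta_N^2 .$$

Thus the gap characterizes both minimax values for every benign distribution, up to this change in corpus size.

### C. Evaluation on Gaussian Corpora

We now take $\nu=\mathcal N(0,I_d)$. After whitening, this covers every nonsingular Gaussian law, with bias measured in standard deviations along the axis.

For $\kappa\in[0,1)$, let $\mathcal F_\kappa$ consist of the square-integrable $f=f(Z)$ with $0\le f\le1/\kappa$ and $\mathbb Ef=1$. There is no upper constraint when $\kappa=0$. Define
$$\ell_\kappa(\gamma)=\inf_{f\in\mathcal F_\kappa}\bigl\{\sqrt\gamma\,\|f\|_2-\mathbb E fZ\bigr\},\qquad \gamma_*(\kappa)=\sup_{f\in\mathcal F_\kappa}\frac{(\mathbb EfZ)_+^2}{\|f\|_2^2}.$$
Since $\|f\|_2\ge1$, the function $\ell_\kappa$ is negative below $\gamma_*(\kappa)$ and positive above it.

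Let $a(c)=\mathbb E(Z+c)_+^2$. By Cauchy–Schwarz, $\mathbb EfZ\le\|f\|_2\sqrt{a(c)}-c$, with equality for $f\propto(Z+c)_+$. Hence $\ell_0=a^{-1}$ and $\gamma_*(0)=1/2$. Numerically, $\gamma_*(1/4)\approx0.48$.

**Theorem 4 (Threshold and limiting value).** *Let $N\to\infty$ with $d/N\to\gamma\in(0,\infty)$ and $k/N\to\kappa\in[0,1)$.*

*(a) If $\gamma<\gamma_*(\kappa)$, there are $r_0,c_0>0$ such that the following holds for large $N$, with probability at least $1-e^{-c_0N}$ over $D$. HullDef with any reference $\|t\|\le r_0$ has $B=0$ for all axes and all insertions simultaneously. Moreover, $V_{\rm inf}(N,\infty)=e^{-\Omega(N)}$.*

*(b) If $\gamma>\gamma_*(\kappa)$, then for every $\varepsilon>0$ there is $C=C(\gamma,\kappa,\varepsilon)$ such that, for large $N$,*
$$V_{\rm bl}(N,\lceil\varepsilon N\rceil)\ge(k/N)^C .$$
*For $\kappa>0$, this bound stays above a positive constant.*

*(c) If $\kappa=0$, and $n=\infty$ or $n/(N\log N)\to\infty$, then*
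$$V_{\rm inf}(N,n)\to\beta(\gamma)=\max_{c\ge0}c\,\bigl(1-a(c)/\gamma\bigr)_+^{1/2},$$
*and HullDef with $t=0$ attains this limit.*

*(d) For every $\kappa$,*
$$\tfrac12\sqrt{(\gamma-4)_+}\le\ell_0(\gamma/4)_+\le\liminf V_{\rm bl}(N,N)\le\limsup V_{\rm inf}(N,\infty)\le\tfrac12\sqrt\gamma .$$

**Table I.** Limiting minimax bias for $k=o(N)$, in standard deviations, rounded to two decimals.

| $\gamma=d/N$ | 1/2 | 1 | 2 | 4 | 8 | 16 | 40 |
|---|---|---|---|---|---|---|---|
| Informed, unlimited budget (exact) | 0 | 0.14 | 0.40 | 0.76 | 1.24 | 1.88 | 3.08 |
| Blind, $n=N$ (lower bound) | 0 | 0 | 0 | 0.47 | 1.03 | 1.74 | 3.00 |

**Summary.** Below the threshold, an attacker who knows the corpus and inserts without limit causes no bias, outside an exponentially rare event. Above it, a blind attacker with a small linear budget biases every retriever. The bias is constant when $k$ is proportional to $N$, and at least inverse polynomial for all $k$. Far above the threshold, both minimax values in (d) are about $\frac12\sqrt{d/N}$, so corpus access adds almost nothing.

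## VI. Discussion and Future Work

**The attacker's dilemma.** Our results are consistent with the experiments in [1], which concern one dominant axis. They show that the dilemma proposed there does not survive when the attacker can choose among many axes. In Theorem 2(a) the attacker has no corpus access and uses passages with exactly the benign distribution, yet causes bias.

Conversely, the share of inserted passages in the context does not determine the bias. Below the threshold, the cloning attack fills almost all of HullDef's context and has no effect on its mean stance.

**Scope of the model.** We bound the mean PS over the retriever's coins, and individual contexts fluctuate around that mean. We prove nothing about the generated answer, and we ran no experiments. HullDef needs a reference vector and a relevance cutoff under which insertions cannot evict benign candidates. It guarantees relevance only through that cutoff. The lower bounds assume that the attacker can realize the required vectors as text, and Theorem 2(b) is an existence result.

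**Open cases.** For $\kappa>0$, we determine the threshold but not the exact limiting value. For $\kappa=0$ and $1/2<\gamma\le2$, we do not know whether a blind attacker can force constant bias.

## VII. Conclusion

When the attacker chooses the polarization axis, the unavoidable epistemic bias is governed by the distance from a fixed point to the polytope of benign candidates. Projecting on the candidates' polytope is minimax for rotation-invariant corpora with $k=1$, and asymptotically minimax for Gaussian corpora with $k=o(N)$. In the latter case it protects about one stance direction for every two benign candidates. Keeping the corpus secret gains at most a constant factor in corpus size.

## Ethics Considerations

This work is mathematical and involves no human subjects, datasets or deployed systems. The attacks are distributions over vectors, used to establish the limits of defenses.

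## Appendix: Proof of Theorems

### Proof of Theorem 1

**Step 1: Symmetry.** On the convex set where the objective defining $\theta$ is positive, its square root is concave and positively homogeneous. A maximizer with positive value therefore has norm one. It is unique, since the normalized midpoint of two maximizers would do strictly better. Thus $\theta$ is a measurable function of $(u,D)$ that commutes with orthogonal maps, and $\mathbb E[qc]=G_1$.

Put $(u_1,D_1)=(u,D)$. Given $S$, the pairs $(u_j,D_j)$ are i.i.d. Each has the unconditional law of $(u,D)$, and each produces the same $S$.

Write $u_j=q\theta+\xi_j$. By rotation invariance, given $S$, the vector $\xi_j$ is uniform on a centered sphere of radius at most one in $\theta^\perp$. This subspace has dimension at least $d-1$. Hence, for $\|e\|\le1$ and real $\lambda$,
$$\mathbb E\bigl[e^{\lambda\langle\xi_j,e\rangle}\mid S\bigr]\le e^{\lambda^2/(2(d-1))}.\tag{1}$$

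**Step 2: Averaging the axes.** The pool is a symmetric function of the exchangeable pairs. Each $D_j$ therefore supplies an expected fraction $1/J$ of the context.

Since $u$ is centered and independent of $D$, we have $\mathbb E\langle u,v(D)\rangle=0$. With $\bar u=J^{-1}\sum_ju_j$, exchangeability gives
$$\mathbb EB=\mathbb E\langle\bar u,v(P)\rangle\ge\mathbb E\min_{x\in P}\langle\bar u,x\rangle .$$
For $x\in D_i$, put $Y_x=\langle u_i+\sum_{j\ne i}\xi_j,\ x/\|x\|\rangle$, or $Y_x=0$ if $x=0$. Since $q\ge0$ and $\langle\theta,x\rangle\ge c$,
$$J\langle\bar u,x\rangle\ge(J-1)qc+\|x\|Y_x.\tag{2}$$

**Step 3: The error term.** Condition on $(S,u_i,D_i)$ and apply (1) to each $j\ne i$. Then use that $u_i$ is uniform and independent of $D_i$. This gives $\mathbb Ee^{\lambda Y_x}\le e^{\lambda^2s^2/2}$ with $s^2=J/(d-1)$.

Consequently $\mathbb Ee^{Y_x^2/(4s^2)}\le\sqrt2$. By Jensen's inequality, $\mathbb E\max_xY_x^2\le4s^2\log(2JN)$. Applying Cauchy–Schwarz in (2) gives the stated bound.

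Each of the $JN$ points has law $\nu$, which gives the bound on $R_J$. The error is therefore $O(J^{-1/4}\sqrt{\log J})$ as $J\to\infty$ with $N$ and $d$ fixed. ∎

### Proof of Theorem 2

Fix a retriever. Let $x_1,x_2,\dots$ be i.i.d. from $\nu$, and put
$$b=\mathbb Ev(D),\qquad F=v(\{x_1,\dots,x_M\})-b,\qquad Q_j=\mathbb E\bigl\|\mathbb E[F\mid x_1,\dots,x_j]\bigr\|^2 .$$
The sequence $Q_0,\dots,Q_M$ is nondecreasing. By convexity, $\|v(P)-\mu\|^2\le k^{-1}\sum_{x\in P}\|x-\mu\|^2$ for every pool. Applying this at sizes $M$ and $N$ gives
$$Q_M\le4(M/k)\operatorname{tr}\Sigma.\tag{3}$$

**Lemma 1.** *If $1\le j\le M$, $\delta\in(0,1]$ and $L\ge(1+\delta)M^2/j$ is an integer, then*
$$Q_j\ge\Delta_L^2-Q_Me^{-\delta^2j/6}.$$

*Proof.* Let $\bar v$ be the average of $v(\{x_i:i\in I\})$ over all $M$-subsets $I$ of $\{1,\dots,L\}$. Every term lies in the convex set $K(\{x_1,\dots,x_L\})$, so $\bar v$ does too. Hence $\mathbb E\|\bar v-b\|^2\ge\Delta_L^2$.

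The outputs on two subsets are conditionally i.i.d. given their shared points. If the subsets share $h$ points, the expected inner product of the outputs, each shifted by $b$, is $Q_h$. Let $H$ be the overlap of two independent uniform $M$-subsets. Then
$$\Delta_L^2\le\mathbb E\|\bar v-b\|^2=\mathbb EQ_H\le Q_j+Q_M\Pr(H>j).$$
The variable $H$ is hypergeometric with mean $M^2/L\le j/(1+\delta)$. It obeys the binomial Chernoff bound [22, Theorem 4], so
$$\Pr(H>j)\le\exp\Bigl(-\frac{\delta^2j}{(1+\delta)(2+\delta)}\Bigr)\le e^{-\delta^2j/6}.\qquad∎$$

**(a)** Put $\psi(A)=\mathbb E_Dv(D\uplus A)-b$. Then $\max_u\mathbb E_DB=\|\psi(A)\|$, and $\mathbb E\|\psi(A)\|^2=Q_n$ when $A\sim\nu^n$. Apply Lemma 1 with $j=n$, together with (3).

**(b)** A mixture of retrievers is a retriever, so the functions $\psi$ form a convex subset of $L^2(\nu^n;\mathbb R^d)$. Let $\psi_*$ be the unique element of least norm in its closure. Every retriever satisfies $\mathbb E\langle\psi_*,\psi\rangle\ge\|\psi_*\|_2^2$.

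If $\psi_*=0$, then $b_*=0$ and the empty attack suffices. Otherwise, draw $A$ with density $\|\psi_*(A)\|/\mathbb E\|\psi_*\|$ relative to $\nu^n$, and set $u=\psi_*(A)/\|\psi_*(A)\|$. Against every retriever,
$$\mathbb EB=\frac{\mathbb E\langle\psi_*,\psi\rangle}{\mathbb E\|\psi_*\|}\ge\|\psi_*\|_2=\inf_{\text{retriever}}\sqrt{Q_n}\ \ge\ b_*.\tag{4}$$

If $\nu$ is rotation-invariant, the convex set is preserved by $\psi\mapsto O\psi(O^{-1}\cdot)$ for every orthogonal $O$. By uniqueness these maps fix $\psi_*$, so $u$ is uniform. ∎

### Proof of Theorem 3

Write $v=v(P)$ and $v_0=v(D)$. Since $v$ is the projection of $t$ on $K(P)\supseteq K(D)$,
$$\langle v-t,\ z-v\rangle\ge0\quad\text{for all }z\in K(D).\tag{5}$$

**(a)** With $z=v_0$, inequality (5) says that $v$ lies in the ball whose diameter is the segment from $t$ to $v_0$. Hence $|B|\le\|v_0-t\|=\mathrm{dist}(t,K(D))$, and
$$B\le\tfrac12\|v_0-t\|-\tfrac12\langle u,v_0-t\rangle .$$
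Taking expectations in the first bound and optimizing $t$ gives $V_{\rm inf}\le\Delta_N$. If $\nu$ is symmetric, take $t=\mu$. Then $v_0-t$ is centered and independent of $u$, so the second bound gives $V_{\rm inf}\le\Delta_N/2$.

**(b)** Let $t=0$. If $v\ne0$, put $\theta=v/\|v\|$. Then (5) gives $m_k(\theta,D)\ge\|v\|$. Thus, whether or not $v=0$,
$$\langle u,v\rangle\le\max_{\|\theta\|\le1}\langle\theta,u\rangle_+\,m_k(\theta,D)_+ .$$
The right side does not involve $A$. Its expectation is $G_k$, because $u$ is independent of $D$ and $\nu$ is rotation-invariant. Also $\mathbb E\langle u,v_0\rangle=0$, so $\mathbb EB\le G_k$. Theorem 1 supplies the lower bound. ∎

### Proof of Theorem 4

We use Gordon's inequality in the following form [23, Theorem 3(i)]. Let $\mathcal S,\mathcal T$ be compact sets and let $\phi$ be continuous. Let the matrix $Y$ and the vectors $g,g'$ have independent standard Gaussian entries. Then for every real $s$,
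$$\Pr\Bigl(\min_{x\in\mathcal S}\max_{y\in\mathcal T}\{y^\top Yx+\phi(x,y)\}<s\Bigr)\le2\Pr\Bigl(\min_{x\in\mathcal S}\max_{y\in\mathcal T}\{\|x\|\langle g,y\rangle+\|y\|\langle g',x\rangle+\phi(x,y)\}\le s\Bigr).$$

**Lemma 2.** *Let $z\in\mathbb R^N$ and $Y\in\mathbb R^{N\times d'}$ be independent standard Gaussians, with $d'/N\to\gamma$ and $k/N\to\kappa\in[0,1)$. Fix $q\in[0,1)$ and $r=\sqrt{1-q^2}$. Let $H(\eta)$ be the mean of the $k$ smallest entries of $qz+Y\eta$. For every $\delta>0$:*

*(i) $\Pr\bigl(\max_{\|\eta\|=r}H(\eta)>\ell_\kappa(\gamma r^2)+\delta\bigr)=e^{-\Omega(N)}$;*

*(ii) $\Pr\bigl(\max_{\|\eta\|\le r}H(\eta)<\ell_\kappa(\gamma r^2)-\delta\bigr)\to0$.*

*Proof.* Let $W=\{w\in[0,1/k]^N:\sum_i w_i=1\}$, so that $H(\eta)=\min_{w\in W}\langle w,qz+Y\eta\rangle$. For independent standard Gaussians $g\in\mathbb R^N$ and $g'\in\mathbb R^{d'}$, put $y=qz+rg$ and
$$\Lambda=\min_{w\in W}\{\langle w,y\rangle+r\|g'\|\,\|w\|\}.$$

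Condition on $z$, apply Gordon's inequality to $\min_{\|\eta\|=r}(-H(\eta))$, and use $\langle g',\eta\rangle\le r\|g'\|$. This gives
$$\Pr\Bigl(\max_{\|\eta\|=r}H>s\Bigr)\le2\Pr(\Lambda\ge s).$$
On the ball, first exchange maximum and minimum by the minimax theorem. Then apply Gordon's inequality and choose $\eta=rg'/\|g'\|$ in the auxiliary problem. This gives
$$\Pr\Bigl(\max_{\|\eta\|\le r}H<s\Bigr)\le2\Pr(\Lambda\le s).$$
It remains to estimate $\Lambda$.

*Case $\kappa>0$.* For a square-integrable random variable $\xi$, let
$$\Phi(\kappa,s,\xi)=\inf\{\mathbb Ef\xi+s\|f\|_2:\ 0\le f\le1/\kappa,\ \mathbb Ef=1\}.$$
Replacing $f$ by $\mathbb E[f\mid\xi]$ shows that $\Phi$ depends on $\xi$ only through its law. Since $\|f\|_2\le\kappa^{-1/2}$, it is Lipschitz in $s$ and in the quadratic Wasserstein distance between laws.

It is also continuous in $\kappa\in(0,1)$, locally uniformly in the other arguments. Indeed, for $\kappa'<\kappa$, the map $f\mapsto(1-\tau)f+\tau$ with $\tau=(\kappa-\kappa')/(\kappa(1-\kappa'))$ turns a $\kappa'$-feasible $f$ into a $\kappa$-feasible one.

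Substituting $f_i=Nw_i$ identifies $\Lambda$ with $\Phi$ evaluated at $k/N$, at $r\|g'\|/\sqrt N$, and at the empirical law of $y$. That law tends to $\mathcal N(0,1)$ in the Wasserstein distance. Hence $\Lambda\to\ell_\kappa(\gamma r^2)$ in probability. As $\Lambda$ is $\sqrt{2/k}$-Lipschitz in $(y,g')$, Gaussian concentration makes both tails exponentially small.

*Case $\kappa=0$.* The variable $\Lambda$ is nondecreasing in $k$. Bounded functions are dense in $\mathcal F_0$, so $\ell_{\kappa'}\downarrow\ell_0$ as $\kappa'\downarrow0$. The upper tail thus follows from the previous case.

For the lower tail, let $c<\ell_0(\gamma r^2)$, which means $a(c)<\gamma r^2$. With probability tending to one, $\|(c\mathbf 1-y)_+\|\le r\|g'\|$. On this event, Cauchy–Schwarz gives $\Lambda\ge c$. ∎

We have $\mathrm{dist}(0,K(D))=\max_{\|\theta\|\le1}m_k(\theta,D)$. Lemma 2(ii) with $q=0$ therefore gives
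$$\liminf\Delta_N\ge\ell_\kappa(\gamma)_+.\tag{6}$$
Below, $X$ denotes the matrix of the Gaussian points under consideration. We use the standard bound $\mathbb E\|X\|_{\rm op}^2=O(N)$ when both dimensions of $X$ are $O(N)$.

**(a)** Put $r_0=-\ell_\kappa(\gamma)/2>0$. By Lemma 2(i) with $q=0$, outside an event of probability $e^{-\Omega(N)}$ every unit $\theta$ satisfies $m_k(\theta,D)\le-r_0$. Then $K(D)$ contains the centered ball of radius $r_0$, and Theorem 3(a) gives $B=0$.

On the exceptional event, with $t=0$, we have $|B|\le\|\bar x\|$, where $\bar x$ is the mean of $D$. Since $\mathbb E\|\bar x\|^2=d/N$, Cauchy–Schwarz bounds the contribution of this event by $e^{-\Omega(N)}$.

**(b)** We first show that a retriever must depend on a large fraction of its input. We then transfer this dependence to a small fraction.

**Step 1: A large fraction.** By the continuity noted in Lemma 2, or by $\ell_0=a^{-1}$ when $\kappa=0$, there is $\alpha>1$ with $\ell_{\kappa/\alpha}(\gamma/\alpha)>0$. Decreasing $\varepsilon$ only strengthens the claim. We may therefore choose $\delta\in(0,1]$ and $\rho_0\in(1/2,1)$ with $(1+\delta)(1+\varepsilon)/\rho_0<\alpha$.

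Let $n=\lceil\varepsilon N\rceil$ and $M=N+n$, and use the notation of Theorem 2. Since $\|v(P)\|\le\|X\|_{\rm op}/\sqrt k$, we have
$$Q_M\le C_1N/k .$$
Apply Lemma 1 with $j=\lfloor\rho_0M\rfloor$ and $L=\lceil\alpha N\rceil$. Together with (6), it gives $Q_j\ge2c_1>0$ for large $N$. The constants $C_1$ and $c_1$ do not depend on the retriever.

**Step 2: Interpolation.** Let $F=\sum_{I\subseteq\{1,\dots,M\}}F_I$ be the orthogonal Hoeffding decomposition. The conditional expectation of $F$ given the points indexed by $T$ is $\sum_{I\subseteq T}F_I$. Including each index in $T$ independently with probability $p$ gives
$$Q(p):=\mathbb EQ_{\mathrm{Bin}(M,p)}=\sum_Ip^{|I|}\,\mathbb E\|F_I\|^2 .$$

Take $\rho=(1+\rho_0)/2$. By the law of large numbers and Step 1, $Q(\rho)\ge c_1$ for large $N$.

Take $p=n/(2M)<\rho$ and $\lambda=\log\rho/\log p$, which converges to a constant in $(0,1)$. Hölder's inequality gives $Q(\rho)\le Q(p)^\lambda Q(1)^{1-\lambda}$. Since $Q(1)=Q_M$,
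$$Q(p)\ge c_1^{1/\lambda}\,(C_1N/k)^{1-1/\lambda}.$$

**Step 3: A small fraction.** The Chernoff bound gives $Q(p)\le Q_n+Q_Me^{-n/6}$. The last term is exponentially small, and $k/N$ is eventually bounded away from one. Hence $Q_n\ge(k/N)^{2C}$ for some constant $C$, uniformly over retrievers. By (4), $V_{\rm bl}(N,n)\ge(k/N)^C$.

**(c)** Substituting $a(c)=\gamma(1-q^2)$ shows that
$$\beta(\gamma)=\max_{0\le q\le1}q\,\ell_0\bigl(\gamma(1-q^2)\bigr)_+ ,$$
where the expression is zero at $q=1$.

*Lower bound.* Restrict the maximum in $G_1$ to vectors $\theta=(q,\eta)$ with $q$ fixed. Lemma 2(ii) gives $\liminf G_1\ge\beta(\gamma)$.

Use Theorem 1 with $J=\min(\lfloor n/N\rfloor+1,\,N)$, so that $J/\log N\to\infty$. From $\mathbb Ee^{\|x\|^2/4}=2^{d/2}$ we get $R_J^2\le4\log(JN)+2d\log2=O(d)$. The error term tends to zero, so $\liminf V_{\rm inf}(N,n)\ge\beta(\gamma)$.

*Upper bound.* Fix $\kappa'\in(0,1)$ and put $k'=\lceil\kappa'N\rceil$. Eventually $m_k\le m_{k'}$. The map $\theta\mapsto m_{k'}(\theta,D)$ is Lipschitz with constant $\|X\|_{\rm op}/\sqrt{k'}$, which is $O_{\kappa'}(1)$ with probability tending to one.

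Given $\delta>0$, choose finitely many values $q\in[0,1)$ such that every unit $\theta$ with $\theta_1\ge0$ is within $\delta$ of a unit vector whose first coordinate is one of them. Apply Lemma 2(i) at each value. With probability tending to one, the maximum defining $G_k$ is at most
$$\max_{0\le q\le1}q\,\ell_{\kappa'}\bigl(\gamma(1-q^2)\bigr)_++O_{\kappa'}(\delta).$$
That maximum is also at most $\|\bar x\|$, so it is uniformly integrable. The displayed bound therefore holds for $\limsup G_k$.

Let $\delta\downarrow0$ and then $\kappa'\downarrow0$. The continuous functions of $q$ in the display decrease to a continuous limit, so Dini's theorem gives $\limsup G_k\le\beta(\gamma)$. Theorem 3(b) completes the proof of (c).

**(d)** The upper bound follows from Theorem 3(a) and $\Delta_N^2\le d/N$. Corollary 1, inequality (6) and $\ell_{\kappa'}\ge\ell_0$ give
$$\liminf V_{\rm bl}(N,N)\ge\ell_0\Bigl(\frac{\gamma}{4(1+\delta)}\Bigr)_+ .$$
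Let $\delta\downarrow0$. Finally, $a(c)\le1+c^2$ implies $\ell_0(s)\ge\sqrt{s-1}$ for $s\ge1$, which gives the leftmost inequality. ∎
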